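\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{tcolorbox}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newenvironment{proof}[1][Proof]%
{\par\noindent\textit{#1:\ }}{\hspace*{\fill}\rule{6pt}{6pt}\par\smallskip}

\begin{document}

\title{Weak state synchronization under unending link failures: an impossibility theorem and protocols for neutrally stable agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider identical linear agents with relative measurements on a directed network whose links may fail and recover forever. Links carry no acknowledgements, and working links have weights between unknown positive bounds. Suppose the agents are not asymptotically stable and the fault-free network is strongly connected with at least three nodes. We prove that no protocol, even a nonlinear, randomized or message-passing one, synchronizes under all failure patterns whose persistent links contain a spanning tree. For stabilizable, neutrally stable agents two things remain possible. An adaptive scale-free protocol with a common clock synchronizes each basic bicomponent of the persistent graph under every failure pattern. These conditions on the agents are necessary for finite-dimensional, locally Lipschitz protocols. Moreover, once a growth rate for the up-time of persistent links is prescribed, however slow, a time-varying scale-free protocol achieves weak synchronization in full.
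\end{abstract}

\section{Introduction}

The design of protocols for multi-agent systems (MAS) has come to rely on less and less knowledge of the network. Adaptive gains removed the need for bounds on the Laplacian spectrum \cite{li}. Weak synchronization \cite{weak} removed the need for a spanning tree: each basic bicomponent synchronizes, and the other agents approach convex combinations of the resulting trajectories. Stoorvogel, Saberi, Liu and Yeasmin \cite{source} combined the two ideas in one adaptive protocol that works on every fixed directed graph; see \cite{delta} for disturbances. Their motivation is that faults may destroy connectivity without anyone noticing. A theorem for fixed graphs, however, covers only finitely many faults. This paper asks how much of weak synchronization can be achieved, by any protocol, when faults and repairs never stop.

For averaging protocols much is known. They synchronize single integrators if the links contain a spanning tree jointly over windows of bounded length \cite{moreau,ren}. Without a bound on the windows they can fail \cite{moreau,blondel}, unless some balance or reciprocity between links is imposed \cite{ht,shi,martin}. Results for higher-order agents typically also assume bounded windows \cite{scardovi,su}, including recent ones that allow exponential instability \cite{chen}. None of these conditions can be verified by an agent. One would prefer a condition that involves only the \emph{persistent} links, those whose total up-time is infinite. The counterexamples in \cite{moreau,blondel} concern averaging, and leave open whether a better protocol would make a persistent spanning tree sufficient.

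We show that it would not, and we identify what can be done instead.
\begin{itemize}
\item For agents that are not asymptotically stable, no protocol achieves weak synchronization under all failure patterns, unless the only cycles of the network are two-node basic bicomponents. For stabilizable, neutrally stable agents this graph condition is exact. On a strongly connected network with three or more agents, no protocol makes a persistent spanning tree sufficient for synchronization. The protocol may know the network, use randomness and send arbitrary messages along working links (Theorem~\ref{th1}, Proposition~\ref{prop}).
\item For stabilizable, neutrally stable agents, an adaptive protocol with a common clock synchronizes every basic bicomponent of the persistent graph. It needs no dwell time, reciprocity, bound on outages or exchange of protocol states. Among finite-dimensional, locally Lipschitz protocols, no larger class of agents is possible (Theorem~\ref{th2}). Relative outputs suffice if the agents are also detectable and there is an unknown dwell time (Theorem~\ref{th3}).
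\item For stabilizable, neutrally stable agents and any given unbounded nondecreasing function $\gamma$, one protocol achieves weak synchronization whenever the up-time of each persistent link grows at least like an unknown multiple of $\gamma$ (Theorem~\ref{th4}). Thus a rate such as $\log\log t$ is enough, whereas mere divergence is not.
\end{itemize}
In a platoon of three cars with two-way links, for instance, no protocol copes with all failure patterns that leave a persistent spanning tree, but one protocol copes with all patterns in which every link stays persistent. Our adaptive gains decrease. In Section~\ref{secex} we show that the increasing gains of \cite{source} can destroy synchronization even on a periodic network.

Several ingredients come from earlier work. The failure patterns of Theorem~\ref{th1} are modelled on the examples in \cite{moreau,blondel}. Reasoning about what an agent would do if it were cut off is a valency argument, as in \cite{flp,fugger}. The closest impossibility result we know is \cite{felber}, where two processes cannot reach exact eventual agreement. Two agents can agree asymptotically, so that result does not imply ours. The rotating coordinates and the auxiliary filter are adapted from \cite{scardovi}, where controller states are exchanged. One-sided motion is the idea of max-consensus for single integrators \cite{cortes,manfredi}, and minima and maxima are combined for rooted networks in \cite{minmax}. The separate treatment of large and small adaptive parameters is inspired by \cite{source}.

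\section{Communication network and graph}

The fault-free network is a directed graph $\G$ with nodes $1,\ldots,N$, link set $\E$ and no self-loops. The link $(j,i)$ starts at $j$, ends at $i$, and carries information to $i$ only. A bicomponent is a maximal strongly connected subgraph. A set of nodes is \emph{closed} if no link enters it from outside, and a closed bicomponent is called \emph{basic}. Each nonempty closed set contains a basic bicomponent. A graph has a directed spanning tree exactly when it has only one basic bicomponent.

A \emph{failure pattern} is a family of measurable weights $a_{ij}(t)$, $t\ge0$, which vanish for $(j,i)\notin\E$ and satisfy
\[
a_{ij}(t)\in\{0\}\cup[\underline a,\bar a].
\]
The constants $0<\underline a\le\bar a$ may depend on the pattern and are not known. A link is \emph{up} when its weight is positive. Let $\mu_{ij}(t)$ be the total time in $[0,t]$ during which $(j,i)$ is up. The link is \emph{persistent} if $\mu_{ij}(t)\to\infty$ and \emph{transient} otherwise. The persistent links form the \emph{persistent graph} $\G_\infty$ on the same nodes. The set $\Theta$ of times at which some transient link is up has finite measure.

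For negative results we only need \emph{stepwise} patterns. Such a pattern is a sequence $\sigma_0,\sigma_1,\ldots$ of subsets of $\E$, called steps. On $[k,k+1)$ the links of $\sigma_k$ have fixed nominal weights, and all others are down. A \emph{word} is a finite sequence of steps.

We call $\G$ \emph{almost acyclic} if each bicomponent is either a single node or a basic bicomponent with two nodes. Any other graph contains a simple cycle of length at least three, or a cycle of length two that is entered by a link from a third node.

Throughout, $|\cdot|$ is the Euclidean norm and $w^h$ is the $h$-th component of $w$. The positive part $[\,\cdot\,]_+$ and the minimum of two vectors are taken componentwise.

\section{Weak synchronization of MAS}

The agents and their measurements are
\begin{equation}\label{mas}
\dot x_i=Ax_i+Bu_i,\qquad \zeta_i=\sum_{j=1}^N a_{ij}(t)(x_i-x_j),
\end{equation}
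with $x_i\in\R^n$. \emph{State synchronization} means $x_i-x_j\to0$ for all $i,j$.

In \cite{source} weak synchronization is deduced from network stability, that is, from $\zeta_i\to0$. This is too much to ask here. If an agent listens alternately, with unit weight, to two leaders that disagree, then its measurement jumps by their difference at every switch. We therefore use the consequences of network stability as the definition. Let $\mathcal R_i$ be the union of the basic bicomponents of $\G_\infty$ that contain $i$ or have a path to $i$ in $\G_\infty$.

\begin{definition}[\textbf{Weak synchronization}]
The MAS achieves weak synchronization for a failure pattern if, for all initial conditions, solutions exist on $[0,\infty)$ and:

\textbf{(W1)} $x_i-x_j\to0$ whenever $i$ and $j$ belong to the same basic bicomponent of $\G_\infty$;

\textbf{(W2)} for each $i$, the distance from $x_i(t)$ to the convex hull of $\{x_j(t):j\in\mathcal R_i\}$ tends to zero.
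\end{definition}

If $\G_\infty$ has a spanning tree, this is state synchronization. If $\G_\infty$ is strongly connected, (W1) alone gives state synchronization.

\section{Problem formulation}

A \emph{regular protocol} has the form
\begin{equation}\label{reg}
\dot\xi_i=f_i(t,\xi_i,\zeta_i),\qquad u_i=g_i(t,\xi_i,\zeta_i).
\end{equation}
Here $\xi_i$ lies in an open subset of a Euclidean space and its initial value is arbitrary. The maps $f_i,g_i$ are piecewise continuous in $t$, and locally Lipschitz in $(\xi_i,\zeta_i)$ uniformly on bounded time intervals. A protocol is \emph{scale-free} if it is designed without knowledge of $N$, $\G$, $\underline a$ or $\bar a$.

For the impossibility theorem we admit much more.

\begin{definition}[\textbf{General protocol}]
A general protocol on $\G$ assigns locally integrable inputs $u_1,\ldots,u_N$ to each initial state $x(0)$, stepwise pattern $\sigma$ and outcome $\omega$ of a probability space. The resulting $x_i(t)$ are random variables, and the following hold.

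\textbf{(P1)} Let $U$ be a set of nodes and let $T\le T'$ be nonnegative integers, with $T'=\infty$ allowed. Suppose $\sigma_k=\sigma_k'$ for $k<T$. Suppose that for $T\le k<T'$ the steps $\sigma_k$ and $\sigma'_k$ contain the same links ending in $U$, and these all start in $U$. Then, for each $x(0)$ and $\omega$, the agents in $U$ apply the same inputs on $[0,T')$ under $\sigma$ and $\sigma'$.

\textbf{(P2)} If no link is ever up, the inputs do not depend on $x(0)$.
\end{definition}

Property (P1) says that information moves only forward in time and along working links; the case $T'=T$ is causality. In particular, a sender is not told whether its outgoing link is up. Property (P2) says that there are no absolute measurements. The definition includes \eqref{reg} with fixed $\xi_i(0)$ and global solutions. It also allows labels, a common clock, shared randomness, unlimited memory, knowledge of $\G$, a separate measurement $x_i-x_j$ on each working link $(j,i)$, and arbitrary messages along such links. For general protocols, convergence is understood in probability.

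\begin{problem}\label{p1}
Find a protocol that achieves weak synchronization for every failure pattern of $\G$.
\end{problem}

\begin{problem}\label{p2}
Find a scale-free protocol such that solutions exist on $[0,\infty)$ and (W1) holds for every $N$, every graph, every failure pattern and all initial conditions.
\end{problem}

Our designs use the following assumption.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $A$ is neutrally stable, that is, $e^{At}$ is bounded for $t\ge0$.
\end{assumption}

\section{Limits of all protocols}

\begin{theorem}\label{th1}
Consider the MAS \eqref{mas}, where $A$ is not Hurwitz.
\begin{enumerate}
\item If $\G$ is not almost acyclic, then no general protocol achieves weak synchronization for all stepwise patterns.
\item Let $\G$ have a spanning tree, and let its basic bicomponent have at least three nodes. Suppose a general protocol achieves state synchronization for all initial states and all stepwise patterns for which $\G_\infty$ is a spanning tree. Then it fails to do so for some initial state and some stepwise pattern with $\G_\infty=\G$.
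\end{enumerate}
\end{theorem}

Proposition~\ref{prop} in the appendix gives the converse of the first part. Hence, if Assumption~\ref{ass} holds and $A$ is not Hurwitz, Problem~\ref{p1} is solvable if and only if $\G$ is almost acyclic.

The proof rests on two lemmas. Fix a general protocol. Given an initial state and a word $\pi$, let $x^\pi$ be the trajectory for $\pi$ followed by empty steps forever. By (P1) with $U=\{l\}$,
\begin{equation}\label{solo}
x_l^{\pi'}=x_l^\pi
\end{equation}
whenever $\pi'$ extends $\pi$ by steps in which no link ends at $l$. For random trajectories $y,z$ put
\begin{align*}
D_t(y,z)&=\mathbb E\min\{1,|y(t)-z(t)|\},\\
D(y,z)&=\limsup_{t\to\infty}D_t(y,z).
\end{align*}
Then $D$ satisfies the triangle inequality, and $D(y,z)=0$ exactly when $y-z\to0$ in probability.

Call a link $(j,i)$ \emph{tracked} if $D(x_i,x_j)=0$ for every initial state and every stepwise pattern whose only persistent link is $(j,i)$. The first lemma says that a tracked link can be made to overwrite the future of the receiver with that of the sender, whatever the receiver has learned before.

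\begin{lemma}\label{copy}
Let $(j,i)$ be tracked. For each initial state, word $\pi$ and $\varepsilon>0$, there is an extension $\pi'$ of $\pi$ by steps $\{(j,i)\}$ and $\emptyset$ such that $D(x_i^{\pi'},x_j^\pi)<\varepsilon$.
\end{lemma}

\begin{proof}
Suppose not. By \eqref{solo}, every such extension satisfies $D(x_i^{\pi'},x_j^{\pi'})\ge\varepsilon$. Starting from $\pi$, repeat the following operation. Append the step $\{(j,i)\}$ and call the result $\pi'$. Choose a time $t$ beyond the end of $\pi'$ with $D_t(x_i^{\pi'},x_j^{\pi'})\ge\varepsilon/2$. Then append empty steps until the word is longer than $t$.

By causality, later steps do not alter the states at the chosen times. In the resulting infinite pattern, $(j,i)$ is the only persistent link and $D(x_i,x_j)\ge\varepsilon/2$. This is a contradiction.
\end{proof}

Now place two tokens on distinct nodes. A \emph{move} takes one token along a link to a node without a token.

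\begin{lemma}\label{token}
Let $A$ not be Hurwitz, and let $\E'\subset\E$. Suppose there is an infinite sequence of moves along tracked links of $\E'$ during which the end node of each link of $\E'$ is without a token infinitely often. Then there are an initial state and a stepwise pattern with persistent link set $\E'$ such that $D(x_i,x_j)>0$ for two nodes $i,j$ visited by tokens.
\end{lemma}

\begin{proof}
Let the tokens start at $p$ and $p'$, and consider the pattern in which no link is ever up. Choose $v$ with $e^{At}v\not\to0$. By (P2), adding $v$ to $x_p(0)$ adds $e^{At}v$ to $x_p$ and leaves $x_{p'}$ unchanged. By the triangle inequality, one of the two initial states gives $D(x_p,x_{p'})=3\delta$ with $\delta>0$. Fix it.

For the current word $\pi$ and token positions $l,l'$, call $D(x_l^\pi,x_{l'}^\pi)$ the \emph{gap}. It equals $3\delta$ for the empty word. At stage $m=1,2,\ldots$ we extend the word in three ways.

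First, append the step consisting of all links of $\E'$ that end at nodes without a token. By \eqref{solo} the gap is unchanged.

Second, if the $m$-th move is along $(j,i)$, apply Lemma~\ref{copy} with $\varepsilon=2^{-m}\delta$ and make the move. The other token is not at $i$, so \eqref{solo} applies to its node. The gap therefore falls by at most $2^{-m}\delta$, and it always remains at least $2\delta$.

Third, choose a time $t$ beyond the end of the word with $D_t(x_l^\pi,x_{l'}^\pi)\ge\delta$, and append empty steps until the word is longer than $t$.

The infinite pattern uses only links of $\E'$, and each of them infinitely often. Some pair $l,l'$ occurs in the third operation infinitely often. By causality, $D(x_l,x_{l'})\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
1) Suppose a protocol achieves weak synchronization for all stepwise patterns. If $(j,i)$ is the only persistent link, then $\mathcal R_i=\{j\}$. So every link is tracked, by (W2).

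If $\G$ has a simple cycle of length at least three, let $\E'$ consist of its links. Put the tokens on consecutive nodes and advance the front and the rear token alternately. Each node is without a token infinitely often, and Lemma~\ref{token} contradicts (W1).

Otherwise $\G$ contains $\E'=\{(i,j),(j,i),(l,i)\}$ with $i,j,l$ distinct. Keep one token at $l$ and move the other back and forth between $i$ and $j$. Since $\mathcal R_i=\mathcal R_j=\{l\}$, Lemma~\ref{token} contradicts (W2).

2) Let $\B$ be the basic bicomponent and let $(j,i)$ be a link of $\B$. Every node can be reached from $j$, so this link can be grown into a spanning tree rooted at $j$. No other link of the tree ends in $\{i,j\}$. Take a pattern whose only persistent link is $(j,i)$, and a step $T$ from which no other link is used. Add the other links of the tree to all steps from $T$ on. The new pattern yields state synchronization by hypothesis. By (P1) with $U=\{i,j\}$, the trajectories $x_i,x_j$ have not changed. Hence every link of $\B$ is tracked.

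If $\B$ has a simple cycle of length at least three, move the tokens around it as before. Otherwise every link of $\B$ lies on a cycle of length two. Then $\B$ has a node $j$ that is joined in both directions to two other nodes $i$ and $l$. Start the tokens at $i$ and $l$, and let them take turns going to $j$ and back. In both cases every node of $\G$ is without a token infinitely often. Apply Lemma~\ref{token} with $\E'=\E$.
\end{proof}

Lemma~\ref{token} also constrains the solutions of Problem~\ref{p2}. A protocol that guarantees (W1) on a ring of three agents cannot have all three links tracked. Its agents must sometimes refuse to follow a neighbor.

\section{Protocol design for homogeneous MAS}

Let Assumption~\ref{ass} hold. If $A$ is Hurwitz, then $u_i=0$ will do, so we exclude that case. All our designs begin with the same two steps.

\begin{tcolorbox}[colback=white]
\textbf{Step 1. Isolate the undamped modes:}\\
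$A$ is similar to $\operatorname{diag}(S,A_s)$, with $S\in\R^{q\times q}$ skew-symmetric and $A_s$ Hurwitz. Let $Z$ and $H$ be the corresponding projection and embedding:
\[
ZA=SZ,\qquad AH=HS,\qquad ZH=I.
\]
\textbf{Step 2. Build a filter:}\\
Choose $F$ with $A+BF$ Hurwitz and set
\begin{equation}\label{filter}
\begin{aligned}
\dot\chi_i&=(A+BF)\chi_i-He^{St}v_i,\\
u_i&=F\chi_i,\qquad y_i=-e^{-St}Z\zeta_i.
\end{aligned}
\end{equation}
\end{tcolorbox}

The designs differ in the choice of $v_i\in\R^q$. For the analysis define
\[
w_i=e^{-St}Z(x_i-\chi_i),\qquad \eta_i=(I-HZ)(x_i-\chi_i),
\]
\[
V=\sum_i|v_i|,\qquad \psi=\sum_i(|\chi_i|+|\eta_i|).
\]
The letter $c$ denotes positive constants that may change from line to line and do not depend on time.

\begin{lemma}\label{red}
We have $\dot w_i=v_i$ and
\begin{align}
x_i&=He^{St}w_i+\chi_i+\eta_i,\label{xw}\\
y_i&=\sum_ja_{ij}(t)(w_j-w_i)+d_i,\quad |d_i|\le c\psi,\label{yw}\\
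\psi(t)&\le ce^{-\lambda t}+c\int_0^te^{-\lambda(t-s)}V(s)\,ds\label{conv}
\end{align}
for some $\lambda>0$. For every nonincreasing $g:[0,\infty)\to[0,1]$,
\begin{equation}\label{l1}
\int_0^tg\psi\le c+c\int_0^tgV.
\end{equation}
The constants depend only on the agent model, the design matrices, $N$, $\bar a$ and the initial conditions. If $V\in L_1$ or $V\to0$, then $\psi\to0$.
\end{lemma}

\begin{proof}
From \eqref{mas} and \eqref{filter},
\[
\tfrac{d}{dt}(x_i-\chi_i)=A(x_i-\chi_i)+He^{St}v_i.
\]
Thus $\dot w_i=v_i$ and $\dot\eta_i=A\eta_i$. Since $\eta_i\in\ker Z$, it decays exponentially. Identity \eqref{xw} follows from the definitions. It gives \eqref{yw} with $d_i=\sum_ja_{ij}e^{-St}Z(\chi_j-\chi_i)$, where $e^{St}$ is orthogonal. Variation of constants in \eqref{filter} gives \eqref{conv}, and hence the last assertion. For \eqref{l1}, multiply \eqref{conv} by $g(t)$, use $g(t)\le g(s)$ for $s\le t$, and integrate.
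\end{proof}

The $w_i$ are therefore single integrators whose measurements are corrupted by the motion of all agents. We will repeatedly use that a maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of a function attaining it.

\subsection{Arbitrary failure patterns}

\begin{tcolorbox}[colback=white]
\textbf{Step 3. Add a one-sided adaptive law:}
\begin{equation}\label{adapt}
v_i=\frac{[y_i]_+}{\rho_i},\qquad\dot\rho_i=\mathbf 1\T v_i,\qquad\rho_i(0)>0.
\end{equation}
\end{tcolorbox}

This protocol is regular, has $n+1$ states and is the same for all agents. It uses a common clock through $e^{St}$ only. If $S=0$, it is time-invariant.

\begin{theorem}\label{th2}
Problem~\ref{p2} is solvable by a regular protocol if and only if Assumption~\ref{ass} holds. In that case \eqref{filter}, \eqref{adapt} is a solution. Moreover, $\rho_i$, $|x_i|$ and $\int_0^\infty|u_i|$ have bounds that depend on the failure pattern only through $\bar a$.
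\end{theorem}

The danger in one-sided motion is that the errors $d_i$ push the agents upward without end. The next lemma excludes this.

\begin{lemma}\label{bound}
Suppose $v_i\ge0$ componentwise, $\dot\rho_i=\mathbf 1\T v_i$ and $\rho_i(0)>0$. Let $\theta\ge0$ satisfy $\int_0^t\theta\le c_1(1+\int_0^tV)$ for all $t$. Suppose that for each $\varepsilon>0$ there is $R>0$ such that
\[
v_i^h(t)\le\varepsilon\theta(t)
\]
whenever $\rho_i(t)\ge R$ and $w_i^h(t)=\max_jw_j^h(t)$. Then all $\rho_i$ are bounded and $V\in L_1$.
\end{lemma}

\begin{proof}
Put $M^h=\max_jw_j^h$ and
\[
\Lambda(t)=\sum_i(\rho_i(t)-\rho_i(0))=\sum_{i,h}(w_i^h(t)-w_i^h(0)).
\]
Then $\int_0^tV\le\Lambda(t)$. Take $\varepsilon=1/(2Nqc_1)$ and the corresponding $R$. A maximizing agent has either $\rho_i\ge R$ or $\rho_i<R$, so almost everywhere
\[
\dot M^h\le\varepsilon\theta+\sum_i\dot\rho_i\,1_{\{\rho_i<R\}}.
\]
Each term of the sum has integral at most $R$. Hence
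\[
M^h(t)\le M^h(0)+NR+\frac{1+\Lambda(t)}{2Nq}.
\]
Using $w_i^h\le M^h$ in the definition of $\Lambda$ gives
\[
\Lambda(t)\le 2\sum_{i,h}(M^h(0)-w_i^h(0))+2N^2qR+1,
\]
which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Sufficiency.} The $\rho_i$ are nondecreasing, so the closed loop has a linear growth bound and solutions are global. If $w_i^h$ is maximal, then \eqref{yw} gives $v_i^h\le c\psi/\rho_i$. By \eqref{l1} with $g=1$, Lemma~\ref{bound} applies with $\theta=\psi$. Its bound on $\Lambda$, together with \eqref{xw}, \eqref{conv} and \eqref{l1}, gives the stated bounds. Also, $\psi\to0$ and each $w_i$ has a limit $\bar w_i$.

Suppose that for some $h$ the numbers $\bar w_i^h$ are not all equal on a basic bicomponent $\B$ of $\G_\infty$. By strong connectivity there is a persistent link $(j,i)$ in $\B$ such that $\bar w_i^h$ is minimal over $\B$ and $\delta=\bar w_j^h-\bar w_i^h>0$. Outside $\Theta$, all working links into $i$ start in $\B$. Therefore
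\begin{equation}\label{push}
\sum_la_{il}(t)(\bar w_l^h-\bar w_i^h)\ge\underline a\delta
\end{equation}
whenever $t\notin\Theta$ and $(j,i)$ is up. These times form a set of infinite measure, on which eventually $y_i^h\ge\underline a\delta/2$. Since $\rho_i$ is bounded, this contradicts $V\in L_1$. So the limits agree on $\B$, and \eqref{xw} gives (W1).

\emph{Necessity.} Take two agents with a link in each direction, and suppose a regular protocol solves Problem~\ref{p2}. An uncontrollable mode of $x_1-x_2$ is unaffected by the protocol, so $(A,B)$ is stabilizable.

Suppose $e^{At}$ is unbounded. Then $\mathcal X=\{v:\sup_{t\ge0}|e^{At}v|<\infty\}$ is a proper subspace. For a word $\pi$, let $\Phi_\pi$ map the initial value of $(x_1,x_2,\xi_1,\xi_2)$ to its value at the end of $\pi$. By uniqueness and Gronwall's inequality in reverse time, $\Phi_\pi$ is a homeomorphism onto an open set and has a locally Lipschitz inverse.

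Let $\mathcal N_\pi$ be the set of points in its image from which $x_1-x_2$ stays bounded if both links remain down. By continuous dependence this is a Borel set. With the links down, the inputs do not depend on $x_1$. Two points of $\mathcal N_\pi$ that differ only in $x_1$ therefore differ by an element of $\mathcal X$. By Fubini's theorem $\mathcal N_\pi$ is a null set, and so is $\Phi_\pi^{-1}(\mathcal N_\pi)$.

There are countably many words, so some initial condition avoids all these preimages. For this initial condition and $m=1,2,\ldots$, switch both links on for one step, and then keep them down for whole steps until $|x_1-x_2|$ has exceeded $m$. Each wait is finite. Both links are persistent and (W1) fails, a contradiction.
\end{proof}

The protocol \eqref{adapt} does not guarantee (W2), even on a fixed graph. We return to (W2) in Section~\ref{secrate}.

\subsection{Partial-state coupling}

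In this subsection the measurement is
\begin{equation}\label{out}
\zeta_i=\sum_ja_{ij}(t)\,C(x_i-x_j)
\end{equation}
with $(C,A)$ detectable. The signal $y_i$ is not available, and an estimate of it can be badly wrong just after a switch. We take the smaller of two estimates from adjacent windows. If the windows are short, one of them contains no switch.

Put $G(s)=CHe^{Ss}$ and, for $l=1,2,\ldots$,
\[
Q_l(t)=\int_{t-1/l}^tG(s)\T G(s)\,ds=e^{-St}Q_l(0)e^{St}.
\]
Since $(CH,S)$ is observable, $Q_l(t)$ is invertible. The number $\kappa_l=\|Q_l(t)^{-1}\|$ does not depend on $t$.

\begin{tcolorbox}[colback=white]
\textbf{Step 3$'$. Estimate on two windows:}\\
Let $\dot\rho_i=\mathbf 1\T v_i$ with $\rho_i(0)>0$. Let $v_i=0$ for $t<2$, and afterwards use
\begin{equation}\label{adapt2}
\begin{aligned}
v_i&=\sum_{l\ge1}\frac{[1-\rho_i/l]_+}{2^l\kappa_l}\,[m_{il}]_+,\\
m_{il}(t)&=\min\{\hat y_{il}(t),\hat y_{il}(t-1/l)\},\\
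\hat y_{il}(t)&=-Q_l(t)^{-1}\int_{t-1/l}^tG\T\zeta_i\,ds.
\end{aligned}
\end{equation}
\end{tcolorbox}

This protocol uses a common clock and stores $\zeta_i$ over the last two time units, so it is not finite-dimensional.

\begin{theorem}\label{th3}
Let Assumption~\ref{ass} hold and let $(C,A)$ be detectable. Consider any graph and any failure pattern whose weights are piecewise constant, with switching times separated by some unknown $T_d>0$. With the measurements \eqref{out}, the filter \eqref{filter} driven by \eqref{adapt2} achieves (W1) for all initial conditions, and all $\rho_i$ and $x_i$ are bounded.
\end{theorem}

\begin{proof}
We have $|v_i(t)|\le c\int_{t-2}^t|\zeta_i|$, and $v_i$ is locally Lipschitz in $\rho_i$ and the stored signal. Solutions are therefore unique and global. Put $\theta(t)=\int_{t-2}^t(\psi+V)$ for $t\ge2$, and $\theta(t)=0$ before. By \eqref{l1}, $\int_0^t\theta\le c(1+\int_0^tV)$. From \eqref{xw},
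\[
\Big|\zeta_i(s)+G(s)\sum_ja_{ij}(s)(w_j(s)-w_i(s))\Big|\le c\psi(s).
\]
Let $t\ge2$ and $t'\in\{t,t-1/l\}$. Suppose the weights have constant values $b_{ij}$ on $(t'-1/l,t')$. On that window $|w_j(s)-w_j(t)|\le\theta(t)$, so
\begin{equation}\label{clean}
\Big|\hat y_{il}(t')-\sum_jb_{ij}(w_j(t)-w_i(t))\Big|\le c\kappa_l\theta(t),
\end{equation}
with $c$ independent of $l$.

Let $R\ge2/T_d$ be an integer. Suppose $\rho_i(t)\ge R$ and $w_i^h(t)$ is maximal. Only terms with $l>R$ occur in $v_i$. For each of them one of the two windows contains no switch, and \eqref{clean} gives $m_{il}^h\le c\kappa_l\theta$. Thus $v_i^h\le c2^{-R}\theta$, and Lemma~\ref{bound} applies. Hence the $\rho_i$ are bounded, $w_i\to\bar w_i$, $\psi\to0$ and $\theta\to0$. By \eqref{xw} the $x_i$ are bounded.

Suppose the limits differ on a basic bicomponent, and choose $h,i,j,\delta$ as in \eqref{push}. Fix $l>\max\{2\sup_t\rho_i,3/T_d\}$. Because of the dwell time, transient links are eventually down. Consider the times $t$ at which both windows lie in a single interval of constancy on which $(j,i)$ is up. They fill at least a third of each such interval, except possibly the first, so they form a set of infinite measure. At all large such $t$, \eqref{push} and \eqref{clean} give $v_i^h\ge2^{-l-2}\kappa_l^{-1}\underline a\delta$. This contradicts $V\in L_1$, and (W1) follows from \eqref{xw}.
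\end{proof}

\subsection{Failure patterns with a prescribed rate}\label{secrate}

We return to the measurements \eqref{mas}. Let $\gamma$ be any positive, nondecreasing, unbounded function. A failure pattern \emph{has rate $\gamma$} if
\[
\liminf_{t\to\infty}\mu_{ij}(t)/\gamma(t)>0
\]
for every persistent link. This says nothing about which links are persistent. The clocks need not be synchronized now: the clock of agent $i$ reads $t+\tau_i$, with an unknown constant $\tau_i\ge0$.

\begin{tcolorbox}[colback=white]
\textbf{Step 3$''$. Change the preferred direction:}\\
Choose $t_0=0$ and $t_{r+1}\ge t_r+1$ such that $\gamma(t_{r+1})\ge(t_r+1)^3$. An agent is in \emph{phase} $k\ge1$ while its clock lies in $[t_{(k-1)^2},t_{k^2})$. It runs \eqref{filter} on its own clock, with
\begin{equation}\label{gate}
v_i=\frac1{k^3}\left[\frac{\nu_{ik}\T y_i}{|y_i|}-\frac1k\right]_+y_i,
\end{equation}
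where $\nu_{ik}\in\R^q$ is a unit vector and $v_i=0$ if $y_i=0$.
\end{tcolorbox}

The right-hand side of \eqref{gate} is globally Lipschitz in $y_i$. Put $\hat\nu_{ik}=e^{S\tau_i}\nu_{ik}$. We require:

\textbf{(D)} For each unit vector $\nu$ there is a sequence of phases $k\to\infty$ along which $\hat\nu_{ik}\to\nu$ for all $i$.

With a common clock, (D) holds if all agents use one sequence that accumulates at every unit vector. Alternatively, let the $\nu_{ik}$ be independent and uniformly distributed. With probability one the tuples $(\nu_{1k},\ldots,\nu_{Nk})$ then accumulate at every tuple of unit vectors, and (D) holds for all offsets at once.

\begin{theorem}\label{th4}
Let Assumption~\ref{ass} and (D) hold. The scale-free protocol \eqref{filter}, \eqref{gate} achieves weak synchronization for every $N$, every graph and every failure pattern with rate $\gamma$. In particular, it achieves state synchronization for every such pattern whose persistent graph has a spanning tree.
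\end{theorem}

Using the shifted clock in \eqref{filter} is equivalent to using $t$ there and replacing $\nu_{ik}$ by $\hat\nu_{ik}$ in \eqref{gate}. We do so, and Lemma~\ref{red} applies unchanged. Let $\bar\tau=\max_i\tau_i$. Let $k(t)$ be the phase of a clock without offset, and put $g(t)=k(t)^{-3}$. Phases last at least one time unit, so the phase of each agent lies between $k(t)$ and $(\bar\tau+2)k(t)$. In particular, $v_i=\beta_iy_i$ with $0\le\beta_i\le g$, and solutions are global.

\begin{lemma}\label{safe}
Under \eqref{gate}, all $w_i$ and $y_i$ are bounded and $\psi\to0$. For each nonempty set $U$ that is closed in $\G_\infty$ and each unit vector $\nu$, the function $\phi_U^\nu=\min_{i\in U}\nu\T w_i$ converges.
\end{lemma}

\begin{proof}
Put $W(t)=\max_i\sup_{s\le t}|w_i(s)|$. While agent $i$ is in phase $k$, we have $|v_i|\le k\,\hat\nu_{ik}\T v_i$. The path of $w_i$ in that phase, up to time $t$, thus has length at most $2kW(t)$. Consequently, for $T\le t$,
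\begin{equation}\label{tail}
\int_T^tgV\le cW(t)\sum_{k\ge k(T)}k^{-2}.
\end{equation}
By \eqref{yw}, the derivative of $\max_i|w_i|$ is at most $cg\psi$. So \eqref{l1} gives $W(t)\le c+c\int_0^tgV$. Split this integral at a fixed large $T$ and use \eqref{tail}. It follows that $W$ is bounded, and then that $gV$ and $g\psi$ are integrable.

Next, $V\le cg(1+\psi)$ and $g\to0$. Splitting the integral in \eqref{conv} at a fixed large time gives $\sup_{[0,t]}\psi\le c+\frac12\sup_{[0,t]}\psi$. Hence $\psi$ and the $y_i$ are bounded, $V\to0$ and $\psi\to0$.

Finally, only transient links enter $U$. Evaluating \eqref{yw} at a minimizing agent gives $\dot\phi_U^\nu\ge-cg\psi-c1_\Theta$. The right-hand side is integrable and $\phi_U^\nu$ is bounded, so $\phi_U^\nu$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
If no link is persistent, (W1) and (W2) are trivial. Otherwise consider the $2k-1$ intervals
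\[
J_r=[t_r,t_{r+1}-\bar\tau),\qquad (k-1)^2\le r<k^2.
\]
On them all agents are in phase $k$. For some $c_0>0$ and all large $k$, each persistent link is up on a subset of $J_r\setminus\Theta$ of measure at least
\[
c_0(t_r+1)^3-t_r-c\ \ge\ k^4,
\]
because $t_r\ge(k-1)^2$.

Each $\hat\nu_{ik}\T w_i$ is nondecreasing during phase $k$ of agent $i$, and the $w_i$ are bounded. So on one of these intervals, say $J^k$, the sum of these functions increases by at most $c/k$. The same then holds for each of them.

Fix a unit vector $\nu$ and a sequence of phases as in (D). Along it, the oscillation of $\nu\T w_i$ on $J^k$ tends to zero. After passing to a subsequence there are numbers $p_i$ with $\sup_{J^k}|\nu\T w_i-p_i|\to0$.

We claim that, for each nonempty closed set $U$ of $\G_\infty$, the set of nodes that minimize $p_i$ over $U$ is closed too. If not, there is a persistent link $(j,i)$ in $U$ with $p_i$ minimal and $p_j>p_i$. Put $b=\underline a(p_j-p_i)/2$, and let $Y>0$ be a bound for $|y_i|$. By \eqref{yw} and $\psi\to0$, for large $k$ in the subsequence we have $\hat\nu_{ik}\T y_i\ge b$ at all times in $J^k\setminus\Theta$ at which $(j,i)$ is up. Then $\hat\nu_{ik}\T w_i$ increases on $J^k$ by at least
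\[
k^4\cdot k^{-3}(b/Y-1/k)\,b,
\]
which tends to infinity. This contradiction proves the claim.

Apply the claim to a basic bicomponent $\B$. Its only nonempty closed subset is $\B$ itself, so $p_i$ is constant on $\B$. By Lemma~\ref{safe} for $\nu$ and $-\nu$, the minimum and the maximum of $\nu\T w_i$ over $\B$ both converge, and now their limits agree. As $\nu$ was arbitrary, the $w_i$ with $i\in\B$ converge to a common vector $w_\B$. This gives (W1) by \eqref{xw}.

Now let $U$ consist of a node $i$ and all nodes with a path to $i$ in $\G_\infty$. By the claim, the minimizers over $U$ include a basic bicomponent $\B\subset\mathcal R_i$. Therefore
\[
\liminf_{t\to\infty}\nu\T w_i\ge\lim_{t\to\infty}\phi_U^\nu=\min_{\B\subset\mathcal R_i}\nu\T w_\B.
\]
This holds for every $\nu$. By the separation theorem, every limit point of the bounded function $w_i$ lies in the convex hull of the $w_\B$ with $\B\subset\mathcal R_i$. Then \eqref{xw} gives (W2).
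\end{proof}

\section{Example}\label{secex}

Take three scalar agents with $A=0$ and $B=1$ on a directed ring. The links $(2,3)$, $(1,2)$, $(3,1)$ are up one at a time, in this cyclic order, each for one time unit and with unit weight. The pattern is periodic and $\G_\infty$ is strongly connected, so even $u_i=-\zeta_i$ synchronizes the agents \cite{ren}.

\subsection{Increasing gains}

The protocol of \cite{source}, which was designed for fixed graphs, is here $u_i=-\rho_i\zeta_i$, $\dot\rho_i=\zeta_i^2$. We show that it fails for $x(0)=(0,12,0)$ and any $\rho_i(0)\ge0$.

In each step one agent moves towards another, which is at rest. All states stay in $[0,12]$. The difference $e$ of the two agents and the gain $\rho$ of the moving agent obey $\dot e=-\rho e$ and $\dot\rho=e^2$. So $b=\sqrt{\rho^2+e^2}$ is constant during the step, and $\dot\rho=b^2-\rho^2$. Thus $\rho\ge b\tanh(bs)$ at time $s$ into the step. Step $k$ therefore multiplies $e$ by a factor $\vartheta_k\le1/\cosh b\le2\exp(-b)$.

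Let $z_k$ be the final position of the agent that moves in step $k\ge0$, and put $(z_{-3},z_{-2},z_{-1})=(0,12,0)$. Then
\[
z_k=z_{k-2}+\vartheta_k(z_{k-3}-z_{k-2}).
\]
We claim that $z_k\ge11$ for even $k$ and $z_k\le1$ for odd $k$. Suppose this holds before step $k$. Then each step up to and including $k$ starts with $|e|\ge10$, at least halves $|e|$, and raises $\rho^2$ by at least $75$. The $m$-th move of an agent therefore has $b\ge5\sqrt m$. Hence
\[
\sum_{l\le k}\vartheta_l\le6\sum_{m\ge1}\exp(-5\sqrt m)\le9\exp(-5)<\tfrac1{12}.
\]
Since $|z_l-z_{l-2}|\le12\vartheta_l$, the claim holds for $k$ as well. So at every integer time two agents are at least $10$ apart, and all gains tend to infinity.

\subsection{Decreasing, one-sided gains}

With $F=-1$, the protocol \eqref{filter}, \eqref{adapt} reads
\[
\dot u_i=-u_i+\frac{[-\zeta_i]_+}{\rho_i},\qquad \dot\rho_i=\frac{[-\zeta_i]_+}{\rho_i}.
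\]
By Theorem~\ref{th2} it synchronizes the three agents with bounded $\rho_i$. It still does so if the steps are stretched and separated by outages in any way, provided all three links remain persistent.

\section{Conclusion}

When link failures never stop, the two halves of weak synchronization separate. For stabilizable, neutrally stable agents, synchronization inside the basic bicomponents can be guaranteed without any connectivity assumption. For agents that are not asymptotically stable, no protocol can guarantee this together with containment of the other agents, unless the network is almost acyclic. For stabilizable, neutrally stable agents, any prescribed rate for the persistent links restores both halves. We have not determined whether the common clock in Theorem~\ref{th2} is needed for oscillatory agents, or which unstable agents can be handled once a rate is prescribed.

\appendix
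\section*{Almost acyclic networks}

\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold and let $\G$ be almost acyclic. Then \eqref{filter} with $v_i=y_i/\rho_i$, $\dot\rho_i=|v_i|$ and $\rho_i(0)>0$ solves Problem~\ref{p1}.
\end{proposition}

\begin{proof}
Solutions are global, as in Theorem~\ref{th2}. With $e_i=e^{-St}Z\chi_i$ we have
\[
y_i=\sum_ja_{ij}(w_j+e_j-w_i-e_i).
\]
We prove four properties for each agent $i$: $w_i$ is bounded; $\chi_i\to0$; $w_i$ converges if $i$ lies in a basic bicomponent of $\G_\infty$, with one limit per bicomponent; and $w_i$ approaches the convex hull $K_i$ of the limits of the $w_j$, $j\in\mathcal R_i$. By \eqref{xw} they imply (W1) and (W2). We treat the bicomponents of $\G$ in topological order.

Consider a two-node basic bicomponent, say $\{1,2\}$. It evolves on its own, so Lemma~\ref{red} applies to it with $V=|v_1|+|v_2|$. Put $\Delta=w_2-w_1$, $\tilde e=e_2-e_1$, $\beta_1=a_{12}/\rho_1$ and $\beta_2=a_{21}/\rho_2$. Then $v_1=\beta_1(\Delta+\tilde e)$ and $v_2=-\beta_2(\Delta+\tilde e)$. The contribution of agent $i$ to the derivative of $|\Delta|$ is at most $|v_i|$. It is also at most $\beta_i(|\tilde e|-|\Delta|)\le2\beta_i|\tilde e|-|v_i|$. Using the first bound when $\rho_i<R$ and the second otherwise, we get
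\[
\int_0^tV\le|\Delta(0)|+4R+\frac{4\bar a}{R}\int_0^t|\tilde e|.
\]
For large $R$, \eqref{l1} now gives $V\in L_1$. Thus $w_1,w_2$ converge, $\chi_1,\chi_2\to0$, and $y_1,y_2\in L_1$. If either link is persistent, the last fact forces $\Delta\to0$. This proves the four properties for the pair.

Consider a single node $i$ whose in-neighbors have the four properties. If $\rho_i$ is bounded, then $v_i\in L_1$, so $w_i$ converges and $\chi_i\to0$. Suppose $\rho_i\to\infty$. Since $|v_i|\le c(1+|w_i|+|\chi_i|)/\rho_i$, for each $\varepsilon>0$ there is $T$ such that, with suprema over $[T,t]$,
\[
\sup|\chi_i|\le c|\chi_i(T)|+\varepsilon(1+\sup|w_i|+\sup|\chi_i|).
\]
Moreover, $|w_i|$ cannot increase while it exceeds $|e_i|+|w_j+e_j|$ for all in-neighbors $j$. Hence
\[
\sup|w_i|\le|w_i(T)|+c+\|Z\|\sup|\chi_i|.
\]
For small $\varepsilon$ these inequalities show that $w_i$ and $\chi_i$ are bounded. Then $v_i\to0$ and $\chi_i\to0$.

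Let $\alpha$ be the sum of $a_{ij}/\rho_i$ over the persistent links into $i$. In both cases $\dot\rho_i\le c\alpha+c1_\Theta$. If there is no such link, then $\rho_i$ is bounded and $w_i$ converges, as required. Otherwise $\int_0^\infty\alpha=\infty$. This follows from persistence if $\rho_i$ is bounded, and from the last inequality if it is not. For each persistent link $(j,i)$ we have $K_j\subset K_i$, so $w_j+e_j-e_i$ approaches $K_i$. By convexity, the distance $\delta$ from $w_i$ to $K_i$ satisfies
\[
\dot\delta\le-\alpha\,(\delta-o(1))+c1_\Theta
\]
almost everywhere. Hence $\delta\to0$.
\end{proof}

\end{document}
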